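# Dynamic Modularity Under Latency: The Exact Threshold for Stable Interaction of Robots With Hidden PID Gains

Claude

*Autonomous unpublished manuscript*

**Abstract**—A commercial robot is usually driven through a sealed PID joint servo by a much slower outer loop. This paper determines how late that outer loop may be. For a revolute manipulator with a linear, unsaturated servo, let $h^*=\pi\min_i\sqrt{d_i/k_i}$, where $d_i$ is the derivative gain plus the viscous friction of joint $i$ and $k_i$ is its integral gain. If the latency exceeds $h^*$, then under every outer loop, even one with an exact model, some passive environment extracts exponentially growing energy from the rigid robot. If the latency is below $h^*$, one adaptive outer loop is globally stable with every passive environment, without a robot model, a force sensor, or bounds on the gains. It needs a noise-free delayed record of the motion, the initial integrator state, and the ability to send command waveforms. It preserves, up to constants, the energy estimate of any torque-based controller of the same latency that is passive in combination with some viscous damping, for rigid joints or flexible joints of any stiffness. Under an additional damping margin it gives global adaptive tracking for rigid robots. Finally, we give an example in which passivity itself is attainable with known gains but, from motion data alone, not with hidden gains. Latency exactly equal to $h^*$ is not treated.

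**Index Terms**—Inner/outer loop, closed architecture, latency, adaptive control, passivity.

## I. Introduction

A robot that works beside people is pushed, held and guided, and it has to remain stable throughout. The standard theory for this situation assumes that the joint torques can be assigned. Most commercial robots instead contain a PID (proportional-integral-derivative) servo with undisclosed gains, to which a slower external computer sends position or velocity commands. Two questions follow:

1. Which torque-based controllers can be moved to the external computer?
2. How slow can that computer be?

The dynamic modularity approach of Wang, Ren, Cheah, Xie and Lyu [1] addresses the first question. It generates the command by an adaptive dynamic system and proves convergence for several controllers without assuming a fast servo. Its authors suggest that most torque-based adaptive controllers can be recast in this way. They also warn that a low outer update rate can cause instability, and their experiment uses a period of about 0.2 s. Their analysis, however, treats the outer loop as instantaneous. The sequel [2] removes an assumption on the estimated gains and allows delay between two robots, but each outer loop still reads its own robot without delay.

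Several lines of work bear on the second question. Predictors compensate arbitrary delays for known models [3], but an unknown environment cannot be predicted. Stability in contact is therefore usually obtained from passivity [4]. Passivity and stability limits with sampling, latency or inner loops have been derived for particular controller structures with known gains [5]–[9]. Wave variables [10], [11] and damping injection [12] tolerate delay, provided that the designer chooses the undelayed feedback. In a closed architecture this feedback is unknown, and its integrator makes it nonpassive. We know of no earlier result that gives the latency limit of a PID servo over all outer loops, or that attains such a limit with hidden gains.

In this paper, we show that the limit is governed by one number. For a joint with total damping $d$ and integral gain $k$, a latency $h$ leaves the *residual damping*

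$$d-\frac{kh^2}{\pi^2}.$$

We first prove that no outer loop is stable with all passive environments when this number is negative for some joint (Theorem 1).

We then construct an adaptive module that makes the residual damping available to a torque-based controller, although the gains are hidden (Theorems 2 and 3). When the residual damping is positive for all joints, the module is stable with every passive environment (Theorem 4). Hiding the gains and the dynamics therefore does not reduce the admissible latency. We do not assume that the servo stabilizes the robot by itself; see [13] for recent work on that question.

Finally, we apply the module to adaptive tracking under a damping margin (Theorem 5) and to flexible joints. We also show that its stability guarantee cannot in general be strengthened to passivity (Theorem 6).

Several known ideas enter the construction. The choice of the next piece of the command is a time-varying form of the positive extension of a banded form [14], [15]; related finite-horizon conditions occur in dead-time $H_\infty$ control [16]. The command generator follows [1]. Its adaptation uses the link between approachability and regret [17], [18], with the delayed-gradient estimate of [19]. The removal of prior bounds is in the spirit of [20].

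## II. Preliminaries

### A. Background and Motivation

Fix $q(0)$ and $\dot q(0)$. A *motion* is a function $q:[0,\infty)\to\mathbb R^n$ with these initial values and with locally square-integrable acceleration. A *command* is a locally absolutely continuous function $q_c$ with locally square-integrable derivative.

An *outer loop with latency* $h>0$ is a map from motions to commands with the following property: two motions that agree on $[0,T]$ give commands that agree on $[0,T+h]$. No linearity, continuity or time invariance is assumed. For a fixed robot, delayed force and current measurements are functions of the past motion and commands, so outer loops that use them are included.

The definition also describes a packet interface with period $T_s$ and round-trip delay $T_d$, with $h=T_s+T_d$. Our constructions apply when each packet carries the recorded motion or the next command segment. The proof of Theorem 1 applies whatever the packets carry, since it uses only recurring intervals of length $h$ during which the command cannot react.

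We write $\|f\|_T$ for the $\mathcal L_2$ norm on $[0,T]$. A signal $f$ is *window-bounded* if $\sup_T\int_T^{T+h}|f|^2dt<\infty$.

### B. Manipulator Dynamics and Inner Loop

Following [1], and adding an environment torque $\tau_e$, consider

$$M(q)\ddot q+C(q,\dot q)\dot q+B\dot q+g(q)=Ku+\tau_e, \tag{1}$$

$$u=K_D\dot e+K_Pe+K_Iz,\qquad \dot z=e=q_c-q. \tag{2}$$

The matrices $K,K_D,K_P,K_I$ are diagonal positive definite, and $B$ is diagonal positive semidefinite. The outer loop knows $z(0)$. Manipulators with revolute joints have the following standard properties.

*Property 1:* $M$ is symmetric and uniformly positive definite, $C$ is linear in $\dot q$, and $\dot M-2C$ is skew-symmetric.

*Property 2:* $g=\nabla U$ with $U\ge0$. The functions $M,U,g$ and the coefficients of $C$ are bounded and globally Lipschitz.

*Property 3:* $M(q)\dot\zeta+C(q,\dot q)\zeta+B\zeta+g(q)=Y(q,\dot q,\zeta,\dot\zeta)a_d$ for a known regressor $Y$ and a constant vector $a_d$. This property is used only in Sec. IV-A.

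Every motion determines $\tau_e$ through (1). Conversely, a locally square-integrable $\tau_e$ determines a motion, in steps of length $h$. Finite escape is excluded by Gronwall's inequality applied to $H+|q|^2+|z|^2$, where $H=\frac12\dot q^TM\dot q+U$. The work done by the environment is

$$W_e(T)=\int_0^T\dot q^T\tau_e\,dt=H(T)-H(0)+W(T),\qquad W(T)=-\int_0^T\dot q^T(Ku-B\dot q)\,dt. \tag{3}$$

A passive environment can supply only finite net energy, so that $\sup_TW_e(T)<\infty$. We call the controlled robot *stable in interaction* if, along every motion with this property,

$$\inf_TW_e(T)>-\infty,\qquad \dot q\in\mathcal L_2\cap\mathcal L_\infty,\qquad e,z\in\mathcal L_\infty .$$

We call it *passive* if $W_e$ has one lower bound that is valid for all motions.

Collect the diagonals of $KK_D,KK_P,KK_I,B$ in the vector $\theta=(\theta_D,\theta_P,\theta_I,\theta_B)\in\mathbb R^{4n}$. For a general vector $\vartheta$ of this form, define

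$$\nu_L(\vartheta)=\min_i\Big(\vartheta_{D,i}+\vartheta_{B,i}-\frac{L^2}{\pi^2}\vartheta_{I,i}\Big),\qquad h^*=\pi\min_i\sqrt{\frac{\theta_{D,i}+\theta_{B,i}}{\theta_{I,i}}}. \tag{4}$$

Thus $h<h^*$ exactly when $\nu_h(\theta)>0$. With products taken componentwise, the servo and the friction resist a velocity $v$ through the operator

$$(\mathcal P_\vartheta v)(t)=(\vartheta_D+\vartheta_B)v(t)+\vartheta_P\int_0^tv(r)\,dr+\vartheta_I\int_0^t(t-r)v(r)\,dr. \tag{5}$$

If $\vartheta$ varies with time, its value at time $t$ is used in (5).

*Lemma 1:* If $\vartheta$ is constant and $\vartheta_P,\vartheta_I\ge0$, then

$$\int_0^Lv^T\mathcal P_\vartheta v\,dt\ge\nu_L(\vartheta)\|v\|_L^2. \tag{6}$$

Equality holds when a minimizing joint has velocity $\cos(\pi t/L)$ and the other joints are at rest.

*Proof:* Consider one joint, and put $x(t)=\int_0^tv$ and $y=x-x(L)/2$. Integration by parts shows that the left side of (6) equals

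$$(\vartheta_D+\vartheta_B)\|v\|_L^2-\vartheta_I\|y\|_L^2+\Big(\frac{\vartheta_P}2+\frac{\vartheta_IL}4\Big)x(L)^2.$$

Since $y(L)=-y(0)$, the rule $y(t+L)=-y(t)$ extends $y$ to a continuous $2L$-periodic function with zero mean. Wirtinger's inequality gives $\|y\|_L\le(L/\pi)\|v\|_L$. For $v=\cos(\pi t/L)$ this is an equality and $x(L)=0$. ∎

## III. Adaptive Inner/Outer Loop Control With Latency

### A. The Latency Limit

Fix the motion on $[0,T]$ and continue it with $\dot q(T+t)=v(t)$. For $0\le t\le h$, equations (2) and (3) give

$$W(T+t)=W(T)+\int_0^t\varphi_T^Tv\,dr+\int_0^tv^T\mathcal P_\theta v\,dr. \tag{7}$$

Here $\varphi_T(t)$ is the value that $-Ku(T+t)$ would take if $q$ were frozen at $q(T)$. Because of the latency, $\varphi_T$ does not depend on $v$.

*Theorem 1:* Suppose that $h>h^*$. For every outer loop with latency $h$ and every initial state of (1), (2), there is a motion along which $W_e$ is bounded above and $W_e(1+jh)\to-\infty$ exponentially in $j$. In particular, no outer loop makes the robot stable in interaction.

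*Proof:* Take a joint that attains $\nu_h(\theta)<0$. By Lemma 1 and the density of $C_c^\infty(0,h)$ in $H_0^1(0,h)$, this joint has a displacement $x_0\in C_c^\infty(0,h)$ whose velocity $v_0=\dot x_0$ satisfies

$$\int_0^hv_0\,\mathcal P_\theta v_0\,dt=-k_0<0.$$

There is $c>0$ such that, whenever only this joint moves and $|v|\le a|v_0|$ pointwise,

$$\Big|\int_0^tv\,\mathcal P_\theta v\,dr\Big|+\tfrac12\dot q^TM\dot q\le ca^2,\qquad 0\le t\le h.$$

Bring the robot to rest at time 1. Put $T_j=1+jh$ and $b_j=W(1)+1-W(T_j)$, so that $b_0=1$. Suppose that the robot is at rest at $T_j$ and that $b_j>0$. Let

$$a^2=\frac{b_j}{8c},\qquad p(t)=\int_0^t\varphi_{T_j}v_0\,dr,\qquad \bar p=\max_{[0,h]}|p|=|p(\bar t)|,$$

where $\varphi_{T_j}$ now denotes the component of the chosen joint.

If $a\bar p\le b_j/2$, take $v=\pm av_0$, with the sign chosen so that $\pm p(h)\le0$. Then (7) gives $b_{j+1}\ge b_j+k_0a^2$.

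If $a\bar p>b_j/2$, take

$$v=-\operatorname{sgn}p(\bar t)\,\frac{b_j}{2\bar p}\,\chi v_0,$$

where $\chi$ is smooth, takes values in $[0,1]$, equals 1 up to $\bar t$, and vanishes shortly afterwards. If $\chi$ falls quickly enough, then $\int_0^t\varphi_{T_j}v\,dr\le-3b_j/8$ for all $t\ge\bar t$. Hence $b_{j+1}\ge5b_j/4$.

In both cases $|v|\le a|v_0|$, the robot is at rest at $T_{j+1}$, and throughout $[T_j,T_{j+1}]$

$$W+\tfrac12\dot q^TM\dot q\le W(T_j)+\tfrac58b_j\le W(1)+1.$$

Thus $b_j$ grows geometrically. Since $U$ is bounded, both claims follow from (3). ∎

*Remark 1:* The threshold does not depend on the inertia, the gravity or the proportional gain. The reason is that the extracting motion $x_0$ returns to its starting point and stops there.

### B. Adaptive Module for a Known Set of Gains

A *torque-based controller* will mean a pair of locally square-integrable signals $(\dot q_r,\tau_d)$ generated from the motion with latency $h$. We regard it as designed for a robot that receives the torque $\tau_d-\nu s$, where $\nu>0$ is a damping constant and $s$ is the sliding vector. Define

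$$s=\dot q-\dot q_r,\qquad \Phi=\big[\operatorname{diag}\dot e,\ \operatorname{diag}e,\ \operatorname{diag}z,\ -\operatorname{diag}s\big], \tag{8}$$

so that $\Phi\theta=Ku-Bs$. Put

$$R_\vartheta(T)=\int_0^Ts^T(\Phi\vartheta-\tau_d+\nu s)\,dt. \tag{9}$$

The quantity $R_\theta$ is the work done along $s$ by the difference between the actual and the intended torque. A passivity-based design bounds its storage function plus its accumulated dissipation by $R_\theta$ plus a constant. We only require such a bound for the torque that is still in transit:

$$R_\vartheta(T)+E\ \ge\ \gamma\int_T^{T+h}|\tau_d|^2dt, \tag{10}$$

with some $E\ge0$ and $\gamma>0$. The module must keep $R_\vartheta$ bounded above, so that the energy estimate of the design survives. Condition (10) is verified in Secs. III-D and IV-A.

The set

$$\mathcal O=\{\vartheta:\ \vartheta_D,\vartheta_P,\vartheta_I>0,\ \nu_h(\vartheta)>\nu\}$$

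is open and convex. Fix a nonempty compact convex set $\Theta\subset\mathcal O$. Choose an integer $N\ge1$ and $\epsilon>0$ such that, with $\delta=h/N$,

$$\nu_{h+\delta}(\vartheta)\ge\nu+3\epsilon\quad\text{for all }\vartheta\in\Theta.$$

Let $t_j=j\delta$ and $\Delta_j=[t_j,t_{j+1})$, and write $\|\cdot\|_{(j)}$ for the $\mathcal L_2$ norm on $\Delta_j$. The estimate $\hat\theta(t)$ equals $\hat\theta_j\in\Theta$ on $\Delta_j$, and $\hat\theta_{j+N}$ will be computed at time $t_j$. In this subsection, constants denoted by $c$, $\bar c$, $c_0$, $c_1$ depend only on $\Theta,h,\nu$.

With $q_r=q(0)+\int_0^t\dot q_r\,dr$, we generate the command by

$$\hat\theta_D(\dot q_c-\dot q_r)+\hat\theta_P(q_c-q_r)+\hat\theta_I\Big[z(0)+\int_0^t(q_c-q_r)\,dr\Big]=\tau_d+w. \tag{11}$$

The command on $[0,h]$ is arbitrary and given in advance, and there (11) defines $w$. It follows from (2), (5) and (11) that

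$$\Phi\hat\theta=\tau_d-(\nu+\epsilon)s-F,\qquad F=\mathcal P_{\hat\theta}s-(\nu+\epsilon)s-w. \tag{12}$$

The new term $w$ is chosen to make the map $s\mapsto F$ passive, with fading memory. For $\mu>0$, let

$$A(T)=\int_0^Te^{2\mu t}s^TF\,dt.$$

At time $t_j$, let $A_j(v)$ be the value that $A(t_{j+N+1})$ would take if the recorded signal $s$ were continued by $v$ on $[t_j,t_{j+N+1}]$. Then

$$A_j(v)=A(t_j)+\int_{t_j}^{t_{j+N+1}}e^{2\mu t}v^TF_j^0\,dt+e^{2\mu t_j}Q_j(v), \tag{13}$$

where $F_j^0$ is the value of $F$ for $v=0$ and, with $v$ extended by zero,

$$Q_j(v)=\int_{t_j}^{t_{j+N+1}}e^{2\mu(t-t_j)}v^T\big[\mathcal P_{\hat\theta}v-(\nu+\epsilon)v\big]dt.$$

For $\mu=0$ and constant $\hat\theta$, Lemma 1 gives $Q_j(v)\ge2\epsilon\|v\|^2$. If $\mu\le1$ and $|\hat\theta_{i+1}-\hat\theta_i|\le\eta_0$, the form differs from this frozen one by at most $c(\mu+\eta_0)\|v\|^2$. We can therefore fix $\mu,\eta_0>0$ so small that

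$$\epsilon\|v\|^2\le Q_j(v)\le\bar c\|v\|^2. \tag{14}$$

Let $\bar v_j$ minimize $A_j$ among continuations that vanish on the last block $\Delta_{j+N}$. This strictly convex quadratic problem involves only values of $w$ that have already been chosen. Let $\bar s_j$ be the recorded signal $s$ followed by $\bar v_j$, and set

$$w=\mathcal P_{\hat\theta}\bar s_j\quad\text{on }\Delta_{j+N}. \tag{15}$$

In words, the module assumes that the robot extracts as much energy as it can during the blind interval and then stops. It cancels the torque that would remain afterwards.

Define the normalizing sequence

$$S_{-1}=1+|e(0)|^2+|z(0)|^2+\|w\|_h^2,\qquad S_j=\max\big\{S_{j-1},\ \|s\|_{(j)}^2+\|\tau_d\|_{(j)}^2\big\}. \tag{16}$$

*Lemma 2:* Let $\eta_0$ be sufficiently small, and suppose that $|\hat\theta_{i+1}-\hat\theta_i|\le\eta_0$ for all $i$. For arbitrary locally square-integrable $s$ and $\tau_d$, and with $\beta_0=e^{4\mu h}\|w\|_h^2/(4\epsilon)$,

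$$\int_0^Ts^TF\,dt\ge-\beta_0,\qquad \|\Phi\|_{(j)}^2+\sup_{\Delta_j}\big(|e|^2+|z|^2\big)\le c_1S_j. \tag{17}$$

Moreover, $s\in\mathcal L_2$ implies $F\in\mathcal L_2$. The bounds up to time $t_{j+1}$ use only $\hat\theta_0,\dots,\hat\theta_{j+N}$.

*Proof:* For the continuation $\bar v_j$, both the velocity and, by (15), the signal $F$ vanish on $\Delta_{j+N}$. Since $\mathcal P_{\hat\theta}$ is causal, the derivative of $A_j$ at $\bar v_j$ vanishes in all directions supported on that block. By the definition of $\bar v_j$, it also vanishes in all directions supported on the earlier blocks. Hence $\bar v_j$ is the unconstrained minimizer of the convex function $A_j$.

The number $A_{j+1}(\bar v_{j+1})$ is one of the values of $A_j$. Therefore $\min A_j$ is nondecreasing in $j$. By (13) and (14), $\min A_0\ge-\beta_0$, and so

$$A_j(v)\ge-\beta_0\quad\text{for all }j\text{ and }v. \tag{18}$$

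For $T\in\Delta_j$, taking $v=s$ up to $T$ and $v=0$ afterwards gives $A(T)\ge-\beta_0$. Integration by parts then yields

$$\int_0^Ts^TF\,dt=e^{-2\mu T}A(T)+2\mu\int_0^Te^{-2\mu t}A(t)\,dt\ge-\beta_0.$$

Put $\alpha_j=e^{-\mu t_j}\sqrt{A(t_j)+\beta_0}$. Apply (18) with $v=-e^{2\mu(t-t_j)}F_j^0/(2\bar c)$ on $\Delta_j$ and $v=0$ elsewhere. This gives

$$\|e^{2\mu(t-t_j)}F_j^0\|_{(j)}\le2\sqrt{\bar c}\,\alpha_j.$$

Using (13) again, now with $v=s$ on $\Delta_j$, we obtain

$$\alpha_{j+1}\le e^{-\mu\delta}\big(\alpha_j+\sqrt{\bar c}\,\|s\|_{(j)}\big),\qquad \|F\|_{(j)}\le c\big(\alpha_j+\|s\|_{(j)}\big).$$

Thus $\|F\|_{(j)}^2\le cS_j$, and $F\in\mathcal L_2$ whenever $s\in\mathcal L_2$.

Finally, (12) can be written as

$$\hat\theta_D\ddot z+\hat\theta_P\dot z+\hat\theta_Iz=\tau_d+(\hat\theta_B-\nu-\epsilon)s-F. \tag{19}$$

The right side has norm at most $c\sqrt{S_j}$ on $\Delta_j$. For each frozen $\vartheta\in\Theta$ the system is Hurwitz, and its Lyapunov equation defines a norm $|\cdot|_\vartheta$ for $\zeta=(z,e)$ that depends smoothly on $\vartheta$. By compactness, there is $\lambda<1$ such that

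$$|\zeta(t_{j+1})|_{\hat\theta_{j+1}}\le(1+c\eta_0)\Big[\lambda|\zeta(t_j)|_{\hat\theta_j}+c\sqrt{S_j}\Big].$$

Reduce $\eta_0$ until $(1+c\eta_0)\lambda<1$. Then $|\zeta|^2\le cS_j$ on $\Delta_j$, and (19) gives the bound for $\dot e$. ∎

The adaptation law is

$$\hat\theta_{j+N+1}=\Pi_\Theta\big(\hat\theta_{j+N}+\eta\psi_j\big),\qquad \psi_j=\frac1{S_j}\int_{\Delta_j}\Phi^Ts\,dt, \tag{20}$$

where $\Pi_\Theta$ is the Euclidean projection, $\hat\theta_0=\dots=\hat\theta_N\in\Theta$, and

$$\eta=\min\Big\{\frac{\eta_0}{\sqrt{c_1}},\ \frac{\epsilon}{4(N+1)c_1}\Big\}. \tag{21}$$

Lemma 2 and the Cauchy–Schwarz inequality give

$$|\psi_j|^2\le c_1\|s\|_{(j)}^2/S_j\le c_1. \tag{22}$$

By induction on $j$, every increment of $\hat\theta$ is therefore at most $\eta_0$, as Lemma 2 requires. Both $\hat\theta$ and $w$ on $\Delta_{j+N}$ are computed from data up to $t_j$, so the outer loop has latency $h$.

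*Theorem 2:* Let $\Theta\subset\mathcal O$ be compact and convex. The outer loop (11), (15), (20) has the following properties along every motion.

(a) For every $\vartheta\in\Theta$ and every $T\le t_{J+1}$,

$$R_\vartheta(T)+\frac\epsilon2\|s\|_T^2\le cS_J.$$

(b) If (10) holds for some $\vartheta\in\Theta$ and all $T\le t_{J+1}$, then

$$S_J\le c_\gamma(E+S_{-1}),$$

where $c_\gamma$ depends only on $\Theta,h,\nu,\gamma$.

Consequently, if (10) holds for all $T$, then $s\in\mathcal L_2$, the functions $R_\vartheta,e,z$ are bounded, and $\Phi,\tau_d$ are window-bounded.

*Proof:* Fix $\vartheta\in\Theta$ and $0\le k\le J$. Since the projection is nonexpansive, summing the increments of $|\hat\theta_{j+N}-\vartheta|^2$ gives

$$\sum_{j=k}^J(\vartheta-\hat\theta_{j+N})^T\psi_j\le\frac{(\operatorname{diam}\Theta)^2}{2\eta}+\frac\eta2\sum_{j=k}^J|\psi_j|^2.$$

With $\psi_i=0$ for $i<0$, we have $|\hat\theta_{j+N}-\hat\theta_j|\le\eta\sum_{i=j-N}^{j-1}|\psi_i|$. Hence

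$$\sum_{j=k}^J|\hat\theta_{j+N}-\hat\theta_j|\,|\psi_j|\le\eta N\sum_{j=k}^J|\psi_j|^2+\eta N^2c_1.$$

Combining these bounds with (21) and (22), we obtain

$$\sum_{j=k}^J(\vartheta-\hat\theta_j)^T\psi_j\le c_0+\frac\epsilon4\sum_{j=k}^J\frac{\|s\|_{(j)}^2}{S_j}. \tag{23}$$

Consider the Lyapunov-like sequence

$$V_j=R_\vartheta(t_j)+E+\beta_0+\int_0^{t_j}s^TF\,dt+\frac\epsilon2\|s\|_{t_j}^2,$$

where $E$ is an arbitrary constant in part (a). By (12),

$$V_{j+1}-V_j=S_j(\vartheta-\hat\theta_j)^T\psi_j-\frac\epsilon2\|s\|_{(j)}^2.$$

Thus (23) becomes

$$\sum_{j=k}^J\frac{V_{j+1}-V_j}{S_j}+\frac\epsilon4\sum_{j=k}^J\frac{\|s\|_{(j)}^2}{S_j}\le c_0. \tag{24}$$

Multiply (24) by $S_0$ for $k=0$ and by $S_k-S_{k-1}\ge0$ for $k\ge1$, and sum over $k$. This gives

$$V_{J+1}\le V_0+c_0S_J. \tag{25}$$

Together with (17), this proves (a) at the grid points. Within $\Delta_j$, the left side of (a) changes by at most $cS_j$, so (a) holds for all $T$.

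Now assume (10), and let the constants depend also on $\gamma$. By (17),

$$V_j\ge R_\vartheta(t_j)+E\ge\gamma\|\tau_d\|_{(j)}^2\ge0. \tag{26}$$

We first bound the growth of $S_j$ in one step. Let $v$ equal $s$ on $\Delta_j$ and zero elsewhere. On $\Delta_j$ we have $\Phi\vartheta=\Phi^0\vartheta-\mathcal P_\vartheta v$, where $\Phi^0$ is the regressor obtained by replacing $s$ with $s-v$. Lemma 2, applied to this modified signal, gives

$$\|\Phi^0\|_{(j)}^2\le c_1\big(S_{j-1}+\|\tau_d\|_{(j)}^2\big).$$

Using Lemma 1 on $\Delta_j$, we find

$$0\le R_\vartheta(t_{j+1})+E\le V_j-3\epsilon\|s\|_{(j)}^2+c\|s\|_{(j)}\sqrt{S_{j-1}+\|\tau_d\|_{(j)}^2}.$$

It follows from this inequality, (25) and (26) that, for some $c_2\ge1$,

$$S_j\le c_2(V_0+S_{j-1}). \tag{27}$$

We next bound the total growth. If $S_J<V_0$, claim (b) is immediate. Otherwise, let $k\ge0$ be the first index with $S_k\ge V_0$. By (25) and (27),

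$$S_k\le2c_2(V_0+S_{-1}),\qquad V_k\le(1+c_0)S_k,\qquad S_j\le2c_2S_{j-1}\quad(j>k).$$

Summation by parts in (24), with $V_{J+1}\ge0$, gives

$$\sum_{j=k+1}^J\bigg[V_j\Big(\frac1{S_{j-1}}-\frac1{S_j}\Big)+\frac\epsilon4\frac{\|s\|_{(j)}^2}{S_j}\bigg]\le1+2c_0. \tag{28}$$

Whenever $S_j>S_{j-1}$, we have $S_j=\|s\|_{(j)}^2+\|\tau_d\|_{(j)}^2$. By (26), the corresponding term of (28) is then at least

$$\gamma_0\Big(1-\frac{S_{j-1}}{S_j}\Big),\qquad \gamma_0=\min\{\gamma,\epsilon/4\}.$$

All other terms are nonnegative. Since $\ln x\le x(1-1/x)$, we conclude that

$$\ln\frac{S_J}{S_k}\le2c_2\sum_{j=k+1}^J\Big(1-\frac{S_{j-1}}{S_j}\Big)\le\frac{2c_2(1+2c_0)}{\gamma_0}.$$

As $V_0=E+\beta_0\le E+cS_{-1}$, this proves (b). The final assertion follows from (a), (b), (10) and Lemma 2. ∎

*Remark 2:* The module does not identify the gains. With an unmeasured $\tau_e$, every motion is consistent with every gain vector. Part (a) instead bounds the work mismatch for all gains in $\Theta$ simultaneously.

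*Remark 3:* The damping $\nu$ cannot exceed $\nu_h(\theta)$. If it did, take $\dot q_r=\tau_d=0$ and repeat a smooth approximation of the extremal motion of Lemma 1, choosing its sign by (7). Then $R_\theta$ would grow linearly at bounded speed under every outer loop.

### C. Extension to Completely Unknown Gains

Choose compact convex sets $\Theta_1\subset\Theta_2\subset\cdots$ in $\mathcal O$ whose interiors cover $\mathcal O$. Stage $k$ starts at a time $T_k$, with $T_1=0$. It runs the module for $\Theta_k$ with the time origin moved to $T_k$, and it takes the command already queued on $[T_k,T_k+h]$ as its initial command. The outer loop can compute

$$\Xi(a,b)=\int_a^b|s|^2dt+\Big|\int_a^b\Phi^Ts\,dt\Big|+\Big|\int_a^bs^T\tau_d\,dt\Big|.$$

Suppose that $\Theta_k$ contains the closed ball of radius $1/k$ about $\vartheta$. Suppose also that (10), counted from $T_k$, holds with constants $E_k$ and $\gamma=1/k$. Then, throughout the stage,

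$$S_j+\Xi(T_k,T_k+t_{j+1})\le\Lambda_k(E_k+S_{-1}), \tag{29}$$

where $\Lambda_k$ depends only on $k,\Theta_k,h,\nu$.

Indeed, Theorem 2 bounds $S_j$ and $\int|s|^2$. It also bounds $R_{\vartheta'}$ above for every $\vartheta'$ in the ball, while $R_\vartheta\ge-E_k$. Since $R_{\vartheta'}-R_\vartheta=(\vartheta'-\vartheta)^T\int\Phi^Ts$, the second term of $\Xi$ is bounded. The third term is then bounded by (9).

Stage $k$ ends at the first grid time, at least $h$ after its start, at which

$$S_j+\Xi(T_k,T_k+t_{j+1})>\Lambda_k\big[k\big(1+\Xi(0,T_k)\big)+S_{-1}\big]. \tag{30}$$

The resulting module depends only on $n$, $h$ and $\nu$.

*Theorem 3:* Consider a motion along which (10) holds for all $T$, with some $\vartheta\in\mathcal O$, $E\ge0$ and $\gamma>0$, none of which is known to the module. Then there are finitely many stages, $s\in\mathcal L_2$, the functions $R_\vartheta,e,z$ are bounded, and $\Phi,\tau_d$ are window-bounded.

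*Proof:* Counted from $T_k$, condition (10) holds with

$$E_k=E+R_\vartheta(T_k)\le E+\max\{|\vartheta|,\nu,1\}\,\Xi(0,T_k).$$

For all sufficiently large $k$, the right side is at most $k(1+\Xi(0,T_k))$, we have $\gamma\ge1/k$, and $\Theta_k$ contains the required ball. By (29), such a stage never ends. Hence there is a last stage.

In the last stage the left side of (30) remains bounded, whether or not its set contains $\vartheta$. The claims follow from (9) and Lemma 2. ∎

### D. Passive Torque-Based Controllers

Take $\dot q_r=0$. We call a torque-based controller *$\nu$-passive* if, for some $\beta\ge0$,

$$W_d(T)=\int_0^T\dot q^T(\nu\dot q-\tau_d)\,dt\ge-\beta \tag{31}$$

for all motions and all $T$. This says that the controller is passive in combination with viscous damping $\nu$. The simplest example is $\tau_d=0$.

A second example is the delayed potential controller

$$\tau_d(t)=-\nabla\Psi\big(q(t-h)\big),\qquad \Psi\ge0,\qquad \|\nabla^2\Psi\|\le\nu/h, \tag{32}$$

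with $q(t)=q(0)$ for $t<0$. As in [12], the bound $\|q-q(\cdot-h)\|_T\le h\|\dot q\|_T$ gives $W_d(T)\ge\Psi(q(T))-\Psi(q(0))$.

*Theorem 4:* Suppose that $h<h^*$. Let $\nu>0$ be arbitrary, and let the torque-based controller be $\nu$-passive.

(a) With the module of Theorem 3, the robot is stable in interaction. Along every motion with $\sup W_e<\infty$, the function $W_d$ is bounded, and $\dot q\to0$ if $\tau_e$ is bounded.

(b) If $\theta$ lies in a known compact convex set $\Theta\subset\mathcal O$, the module of Theorem 2 gives the same conclusions, with

$$H(T)-W_e(T)+W_d(T)+\|\dot q\|_T^2\le c\Big(H(0)+\sup_tW_e(t)+\beta+S_{-1}\Big).$$

The constant $c$ depends only on $\Theta,h,\nu$.

(c) If gravity is compensated ($g=0$), $\tau_e=0$, and the controller is (32), then $\nabla\Psi(q)\to0$ from every initial state.

*Proof:* Continue a motion after time $T$ with velocities that converge to $\tau_d/(2\nu)$ in $\mathcal L_2(T,T+h)$. The torque $\tau_d$ on that interval does not change, so (31) gives

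$$W_d(T)+\beta\ge\frac1{4\nu}\int_T^{T+h}|\tau_d|^2dt.$$

Since $\nu_h(\theta)>0$, there is $\kappa>0$ with $\kappa\theta\in\mathcal O$. By (3) and (9),

$$R_{\kappa\theta}(T)=\kappa\big[H(T)-H(0)-W_e(T)\big]+W_d(T). \tag{33}$$

Therefore (10) holds with $\vartheta=\kappa\theta$, $\gamma=1/(4\nu)$ and $E=\kappa[H(0)+\sup W_e]+\beta$.

Theorem 3 shows that $\dot q\in\mathcal L_2$ and that $e$, $z$ and (33) are bounded. Each of $H$, $-W_e$ and $W_d$ is bounded below, so each is bounded. If $\tau_e$ is bounded, then $\ddot q$ is window-bounded by (1). Thus $\dot q$ is uniformly continuous and tends to zero. This proves (a). Taking $\kappa=1$ and using Theorem 2 proves (b).

For (c), we use the inverted dynamics as in [2]:

$$K(K_D\ddot z+K_P\dot z+K_Iz)=\frac{d}{dt}(M\dot q)+(C-\dot M+B)\dot q.$$

The pair $\big(z,\ e-(KK_D)^{-1}M\dot q\big)$ obeys a Hurwitz linear system whose input tends to zero. Hence $z,e\to0$, and the integrals of $\Phi\hat\theta$ over the blocks of the last stage tend to zero. By (12) and Lemma 2, $\Phi\hat\theta-\tau_d\in\mathcal L_2$ in that stage. Therefore the block integrals of $\tau_d$ tend to zero. Since $\dot\tau_d\to0$, we obtain $\tau_d\to0$, which proves (c). ∎

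Theorems 1 and 4 show that $h^*$ is the exact threshold for stable interaction, both with complete knowledge of the system and with none.

*Remark 4:* Let $x=f(q)$ be the task-space position and $J$ its Jacobian. With $\Psi=\frac12|f(q)-x_d|^2$ and $\nu$ large enough, (32) is the transpose Jacobian controller [21]. Part (c) then gives $J^T(q)(x-x_d)\to0$.

*Remark 5:* A passive controller $\dot X\mapsto\tau_c$ designed without latency can be connected through wave variables [10], [11]:

$$\nu\dot X-\tau_c=2\nu\dot q-\tau_d,\qquad \tau_d(t+h)=\nu\dot X(t)+\tau_c(t),$$

with $\tau_d=0$ on $[0,h]$. Whenever this connection is well posed,

$$W_d(T)=-\int_0^T\dot X^T\tau_c\,dt+\frac1{4\nu}\int_T^{T+h}|\tau_d|^2dt,$$

so (31) holds.

*Remark 6:* The module transfers an energy estimate; it does not reproduce the torque exactly. At a steady state, (12) gives $Ku=(\theta_I/\hat\theta_I)\tau_d$. Some scale ambiguity is unavoidable, because scaling the robot, the environment and the gains together leaves the motion unchanged.

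## IV. Generalizations and Further Discussions

### A. Direct Adaptation for Trajectory Tracking

Exact tracking is possible despite Remark 6. We use a delayed version of the Slotine–Li controller [22] with desired compensation [23]. Let $\tau_e=0$, and let $q_d$ be known $h$ ahead, with $\dot q_d,\ddot q_d$ bounded. Put

$$\tilde q=q-q_d,\qquad \sigma=\tanh\tilde q,\qquad Y_d=Y(q_d,\dot q_d,\dot q_d,\ddot q_d),$$

and let $\bar Y>0$ be a bound on $|Y_d|$. A subscript $h$ denotes delay by $h$, with $\tilde q$ and $\hat a_d$ held constant for $t<0$. Define

$$\dot q_r=\dot q_d-\alpha\sigma_h,\qquad \tau_d=Y_d\hat a_{d,h},\qquad \dot{\hat a}_d=-\Gamma Y_d^Ts, \tag{34}$$

where $0<\alpha\le1/(4h)$ and $0<\Gamma\le\nu/(2h\bar Y^2)$.

Since $s=\dot{\tilde q}+\alpha\sigma_h$ and $\|\sigma-\sigma_h\|_T\le h\|\dot{\tilde q}\|_T$, expanding the square gives

$$\|s\|_T^2\ge\tfrac12\|\dot{\tilde q}\|_T^2+\alpha^2\|\sigma_h\|_T^2-2\alpha\sum_i\ln\cosh\tilde q_i(0). \tag{35}$$

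By (1) and Property 3,

$$\Phi\theta=M\dot s+Cs+Y_da_d+\rho,\qquad \rho=\big[Y(q,\dot q,\dot q_r,\ddot q_r)-Y_d\big]a_d. \tag{36}$$

The signal $\dot q_r$ is bounded, so Properties 1 and 2 bound $|\rho|$ by a constant multiple of $|\sigma|+|\sigma_h|+|\dot{\tilde q}|+|\dot{\tilde q}_h|$. By (35),

$$\|\rho\|_T\le\nu_0\|s\|_T+c'. \tag{37}$$

Here $\nu_0$ depends only on the robot, $h$, $\alpha$ and the bounds on $\dot q_d,\ddot q_d$. It does not depend on the servo gains or on the initial state.

*Theorem 5:* Suppose that $\nu_h(\theta)>2\nu_0$. Then the controller (34), with the module of Theorem 3, gives $\tilde q\to0$ and $\dot{\tilde q}\to0$ from every initial state, with $\hat a_d,e,z$ bounded.

*Proof:* Choose $\kappa$ with $\kappa\nu_h(\theta)>\nu>2\kappa\nu_0$, so that $\kappa\theta\in\mathcal O$. By (34),

$$\Big|\int_0^Ts^TY_d(\hat a_d-\hat a_{d,h})\,dt\Big|\le\Gamma h\bar Y^2\|s\|_T^2\le\frac\nu2\|s\|_T^2.$$

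Substitute (36) into (9), and use Property 1, (34) and (37). For some $\epsilon'>0$ and some constant $c''$, we obtain

$$R_{\kappa\theta}(T)\ge\frac\kappa2s^TMs+\frac{|\hat a_d(T)-\kappa a_d|^2}{2\Gamma}+\epsilon'\|s\|_T^2-c''. \tag{38}$$

The integral $\int_T^{T+h}|\tau_d|^2dt$ is at most a constant multiple of $|\hat a_d(T)|^2+\|s\|_T^2$. Hence (38) implies (10).

By Theorem 3 and (38), $s\in\mathcal L_2\cap\mathcal L_\infty$ and $\hat a_d,e,z$ are bounded. By (35), $\dot{\tilde q},\sigma\in\mathcal L_2$. Both signals are uniformly continuous, because $\dot q$ is bounded and $\ddot q$ is window-bounded. Therefore both tend to zero. ∎

### B. Flexible-Joint Manipulators

Let $q$ now denote the motor position, which the servo and the outer loop read, and let $q_l$ be the link position. The model of [24] is

$$M_0(q_l)\ddot q_l+C(q_l,\dot q_l)\dot q_l+B_l\dot q_l+g(q_l)=K_s(q-q_l)+\tau_e,$$

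$$D_r\ddot q+B\dot q=Ku-K_s(q-q_l),$$

with $K_s,D_r$ positive definite and $B_l$ positive semidefinite.

Let $W_e=\int\dot q_l^T\tau_e\,dt$. Let $H$ be the total kinetic, gravitational and elastic energy plus $\int\dot q_l^TB_l\dot q_l\,dt$. Then (3) remains valid and $H\ge0$. A bound on $H$ also bounds $\dot q$ and the spring torque. The proof of Theorem 4(a), (b) therefore applies, with the motor equation in place of (1).

Thus, for $h<h^*$, the unchanged module is stable in interaction for every joint stiffness and every rotor inertia. No singular perturbation argument is needed.

### C. The Cost of Hidden Gains

With known gains, passivity is attainable for every $h<h^*$. To see this, take $\Theta=\{\theta\}$, $\nu<\nu_h(\theta)$ and $\dot q_r=\tau_d=0$. Then (12) and (17) give $W\ge-\beta_0$. With hidden gains this can fail, even when there are only two candidates.

*Theorem 6:* Consider one joint with $B=0$, $KK_D=1$, $KK_I=b>0$ and $KK_P\in\{a_1,a_2\}$, where $0<a_1<a_2$. Let it start at rest with $q=z=0$. There is $h_0<h^*$ such that, for $h_0<h<h^*$, no single map from motions to commands with latency $h$ makes the robot passive for both gains.

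*Proof:* Let $h>h^*/2$ and put $\nu^*=1-bh^2/\pi^2$. Fix a nonzero $\chi\in C_c^\infty(0,h^*/2)$, and consider the motion $q=m\dot\chi$ with $m$ large. Below, $c$ depends only on $a_1,a_2,b,\chi$.

Suppose that the robot is passive for both gains. For $T\in[0,h]$, continue the motion with a multiple of $v_0(t)=\cos(\pi t/h)$. This velocity can be approximated in $\mathcal L_2$ by admissible velocities that end at rest. Hence (3), (7) and Lemma 1 give a constant $\beta'$ such that

$$W(T)+\beta'+r\int_0^h\varphi_Tv_0\,dt+\frac{h\nu^*}2r^2\ge0\quad\text{for all }r\in\mathbb R.$$

The command on $[0,h]$ does not depend on $m$. Thus $W(T)+\beta'\le cm^2$ for large $m$, and the discriminant gives

$$\Big|\int_0^h\varphi_Tv_0\,dt\Big|\le cm\sqrt{\nu^*}.$$

Let $z_c(t)=\int_0^tq_c\,dr$ and $y(T)=\int_0^hz_c(T+t)v_0(t)\,dt$. The function $y$ is the same for both gains. Since $\int_0^hv_0\,dt=0$ and $\int_0^htv_0\,dt=-2h^2/\pi^2$, the last bound reads

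$$\Big|\ddot y+a_l\dot y+by+\frac{2bh^2}{\pi^2}\,m\dot\chi\Big|\le cm\sqrt{\nu^*},\qquad l=1,2. \tag{39}$$

Subtracting the two cases gives $|\dot y|\le cm\sqrt{\nu^*}$ on $[0,h]$. Now integrate the expression in (39) against $\dot\chi$, using

$$\int(\ddot y+a_1\dot y+by)\dot\chi\,dT=\int\dot y\,(-\ddot\chi+a_1\dot\chi-b\chi)\,dT.$$

We obtain

$$\frac{2bh^2}{\pi^2}\int\dot\chi^2\,dT\le c\sqrt{\nu^*}.$$

As $h\uparrow h^*$, the right side tends to zero and the left side does not. This is a contradiction. ∎

### D. Further Discussions

The PID simulation in [1] uses $K_D=30$ and $K_I=10$ with little friction, which gives $h^*\approx5.4$ s. Stiffer servos have much smaller thresholds. Consider a cascade with position gain $k_p$, velocity feedforward, and a PI velocity loop with integral time $T_i$. Without friction,

$$h^*=\pi\sqrt{T_i/k_p}.$$

For the illustrative values $k_p=30\ \mathrm{s}^{-1}$ and $T_i=30$ ms, this is about $0.1$ s.

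The model excludes measurement noise, actuator saturation, anti-windup and sampling inside the servo. The constants $c_\gamma$ and $\Lambda_k$ produced by the proofs are very large, so the theorems do not promise good transients. The margin in Theorem 5 is sufficient and is not claimed to be necessary. No simulations or experiments are reported.

## V. Conclusion

For a revolute manipulator behind a linear PID servo, the latency threshold for stable interaction is $h^*$ in (4). Above it, no outer loop is stable with all passive environments. Below it, one adaptive module is, using a delayed record of the motion and the initial integrator state, and no knowledge of the gains or the dynamics.

The module is independent of the torque-based controller that it serves, and it requires only the energy inequality (10). This establishes the modularity suggested in [1] for a whole class of controllers and for an outer loop that is not instantaneous. The borderline case $h=h^*$ remains open, as does the exact latency up to which passivity survives for a given set of hidden gains.
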